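# Note on a Short Proof of Wide Range No-Regret for Conditional Smooth Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Noguchi's theorem that conditional weighted smooth fictitious play universally passes any countable family of no-regret tests. The classification rule is given in closed form, and no approachability theorem is needed. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

Key Words: conditional smooth fictitious play, classification rule, wide range no-regret.

## 1 Introduction

This note simplifies the proof of the main result of Noguchi (2003, Theorem 2). Lehrer (2003) shows that, for any countable family of no-regret tests, *some* strategy passes them all against every opponent. Noguchi shows that the strategy can be a weighted version of the conditional smooth fictitious play of Fudenberg and Levine (1999), provided that the classification rule is chosen well.

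A related line of work bounds the regret against such tests for algorithms designed for that purpose (Blum and Mansour (2007), Khot and Ponnuswami (2008), Chernov and Vovk (2010)). Those results concern other strategies, so they do not give Noguchi's theorem. To our knowledge, his is the only earlier proof.

That proof has two difficult parts. The first is a classification rule built from four jointly recursive functions, whose properties take a claim and two lemmas to verify. The second is a classwise consistency theorem, which rests on the infinite-dimensional approachability theorem of Lehrer (2002).

We replace the first part by one formula. Each active test reports its index plus the number of times it has been active, and the smallest report fixes how many tests the player uses to classify the period. The two properties needed of this rule follow by counting. We replace the second part by summing a scalar inequality, so that the only limit theorem of probability we use is monotone convergence. The weights, the admissible payoff perturbations and the conclusion are all Noguchi's. Only the classification rule, whose existence the theorem asserts, is different.

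Several ingredients are borrowed. Classifying periods by a truncated list of active rules goes back to the construction of collectives in Ville (1939); see Uspenskii et al. (1990). The closest version is that of Lieb et al. (2006), where the truncation level is also a minimum governed by the active rules, but is defined recursively. Our rule is a closed-form variant of that idea. The Taylor estimate, the telescoping sum and the use of the balance equation are from Noguchi (2003), who builds on Fudenberg and Levine (1999). Tracking a squared positive part is the method of Blackwell (1956) and Lehrer (2002). The final passage from summability to convergence is a standard device, as in Davenport et al. (1963). We prove everything we use from these sources.

Section 2 defines the model and the strategy. Section 3 proves the theorem from two propositions, and Section 4 concludes. The propositions are proved in two short appendices.

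## 2 The Model

### 2.1 The basic model

A player and an opponent choose actions simultaneously from finite sets $A$ and $Y$ in periods $t=1,2,\dots$. The player's payoff $u(a,y)$ is extended bilinearly to mixed actions, and $U:=\max_{a,y}|u(a,y)|$. Let $H$ be the set of finite histories $h_T=(a_1,y_1,\dots,a_T,y_T)$, $T\ge 0$. Strategies $\sigma:H\to\Delta(A)$ and $\rho:H\to\Delta(Y)$ induce a probability $\mu_{(\sigma,\rho)}$ on infinite histories, under which $a_t$ and $y_t$ are independent given $h_{t-1}$.

### 2.2 No-regret test

An *alternative*, or *no-regret test*, consists of a replacing scheme $g:H\times A\to A$ and an activeness function $I:H\times A\to\{0,1\}$. Period $t$ is *$I$-active* if $I(h_{t-1},a_t)=1$. Put $\bar I(h_{T-1},a_T):=\sum_{t\le T}I(h_{t-1},a_t)$.

A strategy $\sigma$ is *universally as good as* $\{(g_i,I_i)\}_i$ if, for every $\rho$ and every $i$,

$$\limsup_{T\to\infty}\frac{\sum_{t\le T}I_i(h_{t-1},a_t)\,[u(g_i(h_{t-1},a_t),y_t)-u(a_t,y_t)]}{\bar I_i(h_{T-1},a_T)}\le 0 \tag{1}$$

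holds $\mu_{(\sigma,\rho)}$-a.s. on the event $\bar I_i(h_{T-1},a_T)\to\infty$.

### 2.3 Conditional smooth fictitious play

A *payoff perturbation* is a bounded, smooth, strictly concave function $v$ on the interior of $\Delta(A)$ whose gradient norm tends to infinity at the boundary. Its supremum norm is $\|v\|$. Given perturbations $v_1,v_2,\dots$, let $V_m(\pi)$ be the maximum over $\lambda$ of $u(\lambda,\pi)+v_m(\lambda)$, and let $BR_m(\pi)$ be the maximizer. We fix any sequence that satisfies Noguchi's conditions:[1]

- (V1) $\|v_m\|\to0$;
- (V2) $m\|v_m-v_{m-1}\|\to0$;
- (V3) $|(\pi'-\pi'')\,\partial^2V_m(\pi)\,(\pi'-\pi'')|\le C_0\sqrt m$ for all $\pi,\pi',\pi''\in\Delta(Y)$, where $C_0$ is a constant.

A *classification rule* $\mathcal R$ partitions $H\times A$ into *categories*. Period $t$ is *$\gamma$-effective* if $(h_{t-1},a_t)\in\gamma$, and $n_T^\gamma$ counts these periods up to $T$. Each category starts with a vector $d_0^\gamma\in\mathbb R_+^Y$ of prior samples, whose size $n_0^\gamma:=\sum_y d_0^\gamma[y]$ is a positive integer. The priors are *bounded* if $N:=\sup_\gamma n_0^\gamma<\infty$.

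The *augmented sample* of $\gamma$ consists of its prior samples and the opponent's actions in past $\gamma$-effective periods. Suppose that, after history $h$, the category containing $(h,a)$ has an augmented sample of size $m$ and empirical distribution $D$. Then we write $b(h,a):=BR_m(D)$.

Given weights $w:H\to\mathbb R_+^A$, *conditional weighted smooth fictitious play on $\mathcal R$* plays at each $h$ a solution $\lambda\in\Delta(A)$ of the balance equation[2]

$$\sum_{a\in A}\lambda[a]\,w(h)[a]\,b(h,a)[c]=\lambda[c]\,w(h)[c]\qquad\text{for all }c\in A. \tag{2}$$

Our results hold for every choice of solutions. The case $w\equiv1$ is *conditional categorical smooth fictitious play*.

### 2.4 Class and weight

A *class* is a set $\beta\subset H\times A$. Period $t$ is *$\beta$-active* if $(h_{t-1},a_t)\in\beta$, and $n_T^\beta$ counts these periods up to $T$. We write $\sum_{t\le T}^{\beta}$ for a sum over them, and likewise $\sum_{t\le T}^{\gamma}$ for a category.

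Suppose that period $t$ takes the augmented sample of its category from size $m$ and distribution $D$ to size $m+1$ and distribution $D'$. Define

$$X_t:=(m+1)V_m(D')-mV_m(D)-u(a_t,y_t)-\delta_m,\qquad \delta_m:=\|v_m\|+\frac{C_0}{\sqrt{m+1}}.$$

Let $\bar X_T^\beta:=\frac1{n_T^\beta}\sum_{t\le T}^\beta X_t$, with value $0$ if $n_T^\beta=0$, and let $r_T^\beta:=\max\{\bar X_T^\beta,0\}$.

For a countable set $\Omega$ of classes, fix any positive numbers $(p_\beta)_{\beta\in\Omega}$ with sum one. Noguchi's weight function is

$$w_\Omega(h_T)[a]:=\sum_{\beta\in\Omega:\ (h_T,a)\in\beta}p_\beta\,\frac{r_T^\beta}{n_T^\beta+1}. \tag{3}$$

The series converges because each $\bar X_T^\beta$ is zero or an average of some of $X_1,\dots,X_T$.

## 3 Wide Range No-Regret

### 3.1 Regret in a category and in a class

The following two propositions hold for any classification rule with bounded priors. The first compares $X_t$ with regret, along every history.

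**Proposition 1** *(i) There is a constant $C$ such that, in every period, $|X_t|\le C$ and*

$$X_t\le u(b(h_{t-1},a_t),y_t)-u(a_t,y_t).$$

*(ii) For each $\varepsilon>0$ there is $C_\varepsilon\ge0$ such that, for every history, category $\gamma$, action $c$ and time $T$,*

$$\sum\nolimits_{t\le T}^{\gamma}\,[u(c,y_t)-u(a_t,y_t)-X_t]\le\varepsilon n_T^\gamma+C_\varepsilon .$$

**Proof.** See Appendix A. ■

The second says that the weights control the average of $X_t$ in every class.

**Proposition 2** *Let $\sigma$ be conditional weighted smooth fictitious play with weights $w_\Omega$. For every $\rho$ and every $\beta\in\Omega$, we have $r_T^\beta\to0$ $\mu_{(\sigma,\rho)}$-a.s. on the event $n_T^\beta\to\infty$.*

**Proof.** See Appendix B. ■

### 3.2 Passing countably many no-regret tests

Index the alternatives by $i=1,2,\dots$, with repetitions if the family is finite. As in Noguchi (2003), the weights are $w_\Omega$ for

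$$\Omega:=\{\beta(i)\mid i\ge1\},\qquad \beta(i):=\{(h,a)\mid I_i(h,a)=1\}.$$

**Theorem 1** (Noguchi (2003, Theorem 2)) *For every countable family $\{(g_i,I_i)\}_i$ of alternatives there is a classification rule $\mathcal R$ on which conditional weighted smooth fictitious play, with any bounded priors, is universally as good as $\{(g_i,I_i)\}_i$.*

**Proof.** <u>Step 1</u>: We define the rule. Let $\ell:=2\,\#A$ and

$$\tau(h,a):=\min\{\,j+\bar I_j(h,a)\mid I_j(h,a)=1\,\},$$

with $\tau(h,a):=1$ if no test is active. The *label* of $(h,a)$ is the list

$$\big(g_j(h,a),\,I_j(h,a)\big)_{j=1,\dots,k},$$

where $k\ge0$ is the largest integer with $\ell^{2k}\le\tau(h,a)$. Two pairs belong to the same category of $\mathcal R$ if and only if they have the same label.

<u>Step 2</u>: Fix $i$ and an infinite history, and put $n_T:=\bar I_i(h_{T-1},a_T)=n_T^{\beta(i)}$. Call an $I_i$-active period *exceptional* if its label has length less than $i$.

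*(a) There are at most $\ell^{4i}$ exceptional periods.* In such a period $\tau<\ell^{2i}$, so it is the $n$th $I_j$-active period for some $(j,n)$ with $j+n<\ell^{2i}$. There are at most $\ell^{4i}$ such pairs, and each specifies at most one period.

*(b) At most $2\sqrt{i+n_T}$ categories are effective in the $I_i$-active periods up to $T$.* In these periods $\tau\le i+n_T$, so the label length $k$ satisfies $\ell^k\le\sqrt{i+n_T}$. There are at most $\ell^k$ labels of length $k$, and a geometric sum with ratio $\ell\ge2$ is at most twice its last term.

<u>Step 3</u>: If an $I_i$-active period is not exceptional, the $i$th entry of its label is $(c,1)$ for some $c\in A$. Every period of the same category is then $I_i$-active and not exceptional, and has $g_i=c$. Hence the non-exceptional $I_i$-active periods split into whole categories, on each of which $g_i$ is constant.

Apply Proposition 1(ii) to each of these categories, and count them by (b). In an exceptional period, regret exceeds $X_t$ by at most $2U+C$, and these periods are counted by (a). Adding up gives

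$$\sum\nolimits_{t\le T}^{\beta(i)}[u(g_i(h_{t-1},a_t),y_t)-u(a_t,y_t)]\le n_T\,r_T^{\beta(i)}+\varepsilon n_T+2C_\varepsilon\sqrt{i+n_T}+(2U+C)\,\ell^{4i}.$$

Divide by $n_T$. By Proposition 2, almost surely on the event $n_T\to\infty$, the left side of (1) is at most $\varepsilon$ for every $\varepsilon>0$. This proves (1). ■

An activeness function is *uncalibrated* if $I(h,a)$ does not depend on $a$. For such functions the weights can be dropped.

**Corollary 1** *If every $I_i$ is uncalibrated, then conditional categorical smooth fictitious play on $\mathcal R$ is universally as good as $\{(g_i,I_i)\}_i$.*

**Proof.** By (3), $w_\Omega(h)[a]$ does not depend on $a$. A solution of (2) for $w\equiv1$ is therefore also a solution for $w_\Omega$, and Theorem 1 applies. ■

This is Corollary 1 of Noguchi (2003). The case $I_i\equiv1$ is his Theorem 1.

## 4 Conclusion

To pass a test, the classification rule must eventually record what the test prescribes, while creating few categories in the periods when the test is active. The number $\tau$ meets both requirements for all tests at once. Along the active periods of test $i$, it tends to infinity if there are infinitely many of them, and it never exceeds $i+\bar I_i$. With this rule, Noguchi's theorem follows from one estimate within a category and one within a class.

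## Appendix A

**Proof of Proposition 1.**

<u>Step 1</u>: We prove (i). Take $m,D,D'$ as in the definition of $X_t$, and put $b:=BR_m(D)=b(h_{t-1},a_t)$. Then $D'-D=(e_{y_t}-D)/(m+1)$, where $e_y$ is the point mass at $y$. By the envelope theorem, $\partial V_m(D)=(u(b,y))_y$. Taylor's theorem and (V3) give

$$(m+1)[V_m(D')-V_m(D)]=u(b,y_t)-u(b,D)+\theta,\qquad|\theta|\le\frac{C_0\sqrt m}{2(m+1)}\le\frac{C_0}{\sqrt{m+1}}.$$

Adding $V_m(D)=u(b,D)+v_m(b)$, we obtain

$$X_t=u(b,y_t)-u(a_t,y_t)+[v_m(b)+\theta-\delta_m].$$

The bracket lies in $[-2\delta_m,0]$. So (i) holds with $C:=2U+2\sup_m\delta_m$, which is finite by (V1).

<u>Step 2</u>: We prove (ii). Put $m_0:=n_0^\gamma$ and $M:=m_0+n_T^\gamma$. Let $D_m$ be the distribution of the augmented sample of $\gamma$ when its size is $m$. Since $|V_{m+1}-V_m|\le\|v_{m+1}-v_m\|$, the period that raises the size from $m$ to $m+1$ satisfies

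$$u(a_t,y_t)+X_t\ge(m+1)V_{m+1}(D_{m+1})-mV_m(D_m)-\eta_m,$$

where $\eta_m:=\delta_m+(m+1)\|v_{m+1}-v_m\|$. Also, since $V_M(\pi)\ge u(c,\pi)-\|v_M\|$,

$$MV_M(D_M)\ge m_0\,u(c,D_{m_0})+\sum\nolimits_{t\le T}^\gamma u(c,y_t)-M\|v_M\|.$$

Sum the first inequality over $m_0\le m<M$ and insert the second. This gives

$$\sum\nolimits_{t\le T}^\gamma[u(c,y_t)-u(a_t,y_t)-X_t]\le m_0(2U+\|v_{m_0}\|)+\Big(M\|v_M\|+\sum_{m=1}^{M-1}\eta_m\Big).$$

The first term on the right is bounded because $m_0\le N$. The second depends only on $M$ and is $o(M)$ by (V1) and (V2), so it is at most $\varepsilon M$ plus a constant. Since $M\le n_T^\gamma+N$, (ii) follows. ■

## Appendix B

**Proof of Proposition 2.** We omit the superscript $\beta$ when a single class is in view. Define

$$S_T^\beta:=\sum\nolimits_{t\le T}^\beta\frac{(r_{t-1}^\beta)^2}{n_t^\beta}.$$

<u>Step 1</u>: In a $\beta$-active period,

$$\bar X_t=\Big(1-\frac1{n_t}\Big)\bar X_{t-1}+\frac{X_t}{n_t}\le r_{t-1}+\frac{X_t-r_{t-1}}{n_t}.$$

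Now $x\le z$ implies $\max\{x,0\}^2\le z^2$, and $|X_t-r_{t-1}|\le2C$. Hence

$$r_t^2-r_{t-1}^2\le\frac{2r_{t-1}X_t}{n_t}-\frac{2r_{t-1}^2}{n_t}+\frac{4C^2}{n_t^2}.$$

In other periods $r_t=r_{t-1}$. Summing up to $T$, with $r_0=0$ and $\sum_n n^{-2}\le2$, gives

$$S_T\le\sum\nolimits_{t\le T}^\beta\frac{r_{t-1}X_t}{n_t}+4C^2.$$

Multiply by $p_\beta$ and sum over $\Omega$. By (3),

$$\sum_{\beta\in\Omega}p_\beta S_T^\beta\le\sum_{t\le T}w_\Omega(h_{t-1})[a_t]\,X_t+4C^2. \tag{4}$$

<u>Step 2</u>: Given $h_{t-1}=h$, Proposition 1(i) bounds the conditional expectation of $w_\Omega(h)[a_t]X_t$ from above by

$$\sum_{a\in A}\sigma(h)[a]\,w_\Omega(h)[a]\,\big[u(b(h,a),\rho(h))-u(a,\rho(h))\big].$$

This is zero: multiply (2) by $u(c,\rho(h))$ and sum over $c$. Taking expectations in (4) therefore gives $E[S_T^\beta]\le4C^2/p_\beta$ for all $T$. By monotone convergence, $S_\infty^\beta:=\lim_T S_T^\beta$ is finite almost surely.

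<u>Step 3</u>: Fix a history with $S_\infty<\infty$ and $n_T\to\infty$. In a $\beta$-active period, $|r_t-r_{t-1}|\le|\bar X_t-\bar X_{t-1}|\le2C/n_t$. The convexity of $x^3$ on $[0,\infty)$ then gives

$$r_t^3-r_{t-1}^3\ge3r_{t-1}^2(r_t-r_{t-1})\ge-6C\,\frac{r_{t-1}^2}{n_t}.$$

So $r_T^3+6CS_T$ is nondecreasing and bounded. Since $S_T$ converges, so does $r_T$. A positive limit would make $S_T$ diverge like the harmonic series. Hence $r_T\to0$. ■

## Footnotes

1. An example is $v_m(\lambda)=-m^{-1/2}\sum_a\lambda[a]\log\lambda[a]$. Here the quadratic form in (V3) equals $\sqrt m$ times the variance of $u(a,\pi')-u(a,\pi'')$ when $a$ is drawn from $BR_m(\pi)$.

2. This is the equation $Z\lambda=J\lambda$ of Noguchi (2003), and it always has a solution. If $w(h)[a]=0$ for some $a$, the pure action $a$ is one. Otherwise, let $q$ be a stationary distribution of the Markov chain on $A$ with transition probabilities $b(h,a)[c]$, and take $\lambda[a]$ proportional to $q[a]/w(h)[a]$.
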